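# The Area of the Optimal Set for a Variable Ordering Structure: A Threshold at the Angle π/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the set of nondominated or minimal elements of a bounded subset of $\mathbb R^n$ can be when each cone of a variable ordering structure contains a circular cone of fixed half-angle $\theta$. We compare its $(n-1)$-dimensional Hausdorff measure with the surface area of a convex body containing the feasible set. The worst-case ratio grows exponentially in $n$ if and only if $\theta<\pi/4$.

For $\theta<\pi/4$ it is at least $(\sin2\theta)^{1-n}$, even for smooth ordering maps, and at most $(\cot\theta+o(1))^n$. For $\theta>\pi/4$ it is at most $\exp(O(\sqrt{n\log n}))$. For $\theta<\pi/4$ and large $n$, discontinuous ordering maps produce an exponentially large set of nondominated elements in the interior of any convex body.

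**Key Words:** Vector optimization, variable ordering structure, nondominated element, Hausdorff measure, cone condition, entropy.

**Mathematics subject classifications:** 90C29, 28A75, 52A23, 94A17.

## 1 Introduction

We study vector optimization problems in $\mathbb R^n$ in which each point $y$ carries its own cone $\mathcal D(y)$. Two optimality notions are in use for such structures, the nondominated elements of Yu [16] and the minimal elements studied by Chen and Yang [3].

Our starting point is the work of Eichfelder [7]. It shows that weakly nondominated elements lie on the boundary of the feasible set $A$ if the cones have a common interior direction [7, Lemma 2.11(a)]. They can be found by linear scalarization if $A$ is convex and the intersection of the cones is convex and solid [7, Lemma 3.6]. Without a common direction, interior weakly nondominated elements can occur [7, Example 2.12].

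For a convex body, the boundary result says in particular that the area of the optimal set is at most the surface area. We ask how much of this estimate survives if we drop the common direction and require only that each cone contains a circular cone of half-angle $\theta$.

For a fixed cone the area is well understood. Engel, Mitsis, Pelekis and Reiher [9] prove that a Pareto front in $[0,1]^n$ has area at most $n$, and Janzer [12] shows that this value is attained. Dong and Mu [6] give a sharp projection inequality for every open convex cone. For a circular cone its constant is $1/\sin\theta$ in all dimensions.

Sets with empty cones of varying axis are called lighthouse sets in [4]. Perimeter estimates under related conditions are proved by Barles et al. [1, Theorem 5.8] and, in the plane, by Bose et al. [2]. The method of [1] sorts the points according to finitely many axes. In our setting it gives a bound that is exponential in $n$ for every $\theta$. We know of no earlier result deciding whether this growth occurs.

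We show that it occurs exactly for cones narrower than the self-dual circular cone. Let $F_n(\theta)$ be the worst-case ratio of the area of the optimal set to the surface area of a convex body containing $A$. Then

$$\frac1{\sin2\theta}\le\liminf_{n\to\infty}F_n(\theta)^{1/n}\le\limsup_{n\to\infty}F_n(\theta)^{1/n}\le\cot\theta\qquad\text{for }0<\theta<\pi/4,$$

$$\lim_{n\to\infty}F_n(\theta)^{1/n}=1\qquad\text{for }\pi/4\le\theta<\pi/2 .$$

For nondominated elements the threshold is the same when $A$ is required to be convex, provided that discontinuous ordering maps are allowed.

Section 2 contains the definitions and the estimates that follow from fixed cones. In Section 3 we construct the examples. The first one packs cavities under the facets of a polytope, a device known from Plakhov's work on rough bodies [13]. In Section 4 we prove the upper bound. There we select a scale with a small entropy increment, as is common in fractal geometry, see for instance [10].

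## 2 Optimal elements and their area

### 2.1 Ordering maps and optimality notions

Throughout, $n\ge2$ and $\mathbb R^n$ carries the Euclidean norm. For a unit vector $\xi$ and $0<\theta<\pi/2$ we call

$$C(\xi,\theta):=\{d\in\mathbb R^n\mid\langle\xi,d\rangle\ge\|d\|\cos\theta\}$$

a *$\theta$-cone*. These are Euclidean Bishop–Phelps cones, which are used as values of ordering maps in [8].

We write $|B|:=\mathcal H^{n-1}(B)$ for the *area* of a set $B$, and $S(\Omega):=|\partial\Omega|$ for a convex body $\Omega$. If $\Omega$ has inradius $r$, then

$$\operatorname{vol}(\Omega)\le rS(\Omega)\le n\operatorname{vol}(\Omega).\tag{1}$$

For this and other standard facts on convex bodies see [15].

**Assumption 2.1.** *Let $A$ be a nonempty subset of a convex body $\Omega\subset\mathbb R^n$ and let $0<\theta<\pi/2$. Let $\mathcal D$ be a cone-valued map on $\mathbb R^n$ such that $\mathcal D(y)$ contains a $\theta$-cone for each $y\in A$.*

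No continuity of $\mathcal D$ and no convexity of its values is required.

**Definition 2.2** ([7]). An element $\bar y\in A$ is *nondominated* if $\bar y\notin y+(\mathcal D(y)\setminus\{0\})$ for all $y\in A$. It is *minimal* if $y\notin\bar y-(\mathcal D(\bar y)\setminus\{0\})$ for all $y\in A$. The *weak* notions arise when $\mathcal D(\cdot)\setminus\{0\}$ is replaced by the algebraic interior of $\mathcal D(\cdot)$.

**Definition 2.3.** $F_n(\theta)$ is the supremum of $|N|/S(\Omega)$ over all data satisfying Assumption 2.1, where $N$ is the set of weakly nondominated elements or the set of weakly minimal elements of $A$.

A ball with outward pointing cones shows that $F_n(\theta)\ge1$.

### 2.2 Reduction to fixed cones

Let $\gamma_\sigma$ be the density of the centered normal distribution on $\mathbb R^n$ with covariance $\sigma^2I$. The first estimate in the next lemma is well known, compare [6].

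**Lemma 2.4.** *Let $B\subset\Omega$ be a Borel set with $(y+\operatorname{int}C(\xi,\varphi))\cap B=\emptyset$ for all $y\in B$. Then, for all $x\in\mathbb R^n$ and $\sigma>0$,*

$$|B|\le\frac{S(\Omega)}{\sin\varphi},\qquad\int_B\gamma_\sigma(x-y)\,d\mathcal H^{n-1}(y)\le\frac1{\sigma\sin\varphi}.$$

*Proof.* For $y,y'\in B$ we have $|\langle\xi,y-y'\rangle|\le\|y-y'\|\cos\varphi$. So $B$ lies in the graph of a $\cot\varphi$-Lipschitz function on $\xi^\perp$, whose area element is at most $1/\sin\varphi$.

The projection of $\Omega$ onto $\xi^\perp$ has area at most $S(\Omega)$, which gives the first estimate. For the second, bound $\gamma_\sigma(x-y)$ by $1/\sigma$ times the normal density on $\xi^\perp$ at the projection of $x-y$. □

**Lemma 2.5.** *Under Assumption 2.1 let $N$ be the closure of one of the two sets in Definition 2.3, and let $0<\beta<\theta$. There are unit vectors $\xi_1,\dots,\xi_M$ and a Borel partition $N=N_1\cup\dots\cup N_M$ with*

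$$(y+\operatorname{int}C(\xi_k,\beta))\cap N=\emptyset\qquad\text{for all }y\in N_k.\tag{2}$$

*Here $M\le c^n$ with $c$ depending only on $\theta-\beta$. In particular $F_n(\theta)\le c^n/\sin\beta$.*

*Proof.* By Definition 2.2, each weakly optimal element $y$ has a unit vector $\xi$ such that $y+\operatorname{int}C(\xi,\theta)$ contains no weakly optimal element of the same kind. This property passes to the closure, because the unit sphere is compact.

Let $\xi_1,\dots,\xi_M$ be a maximal $\eta$-separated set of unit vectors, where $\eta=2\sin((\theta-\beta)/2)$. Then $M\le(1+2/\eta)^n$, and every $\theta$-cone contains some $C(\xi_k,\beta)$. The sets of points $y\in N$ satisfying (2) for a given $k$ are therefore closed and cover $N$. Make them disjoint and apply Lemma 2.4. □

The existence results [7, Theorems 3.5 and 3.8] assume a functional that is strictly positive on all the cones. Under this hypothesis the angle $\pi/4$ appears for an elementary reason.

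**Lemma 2.6.** *Let Assumption 2.1 hold with $\theta\ge\pi/4$. If a linear functional is positive on $\mathcal D(y)\setminus\{0\}$ for all $y\in A$, then no interior point of $A$ is weakly nondominated.*

*Proof.* Represent the functional by a vector $l$. If $C(\xi,\theta)\subset\mathcal D(y)$, the angle between $l$ and $\xi$ is less than $\pi/2-\theta\le\theta$. So $l$ is an interior point of every $\mathcal D(y)$, $y\in A$. An interior point $\bar y$ of $A$ is then strictly dominated by $\bar y-tl$ for small $t>0$. □

Theorem 3.3 shows how badly this lemma fails for $\theta<\pi/4$. Theorem 4.2 bounds the area when no common functional exists.

## 3 Lower bounds

In this section $0<\theta<\pi/4$. We write $\mathbb R^n=\mathbb R^m\times\mathbb R$ with $m=n-1$ and call the last coordinate the height. A cone *points upward* if its nonzero elements have positive height. Its *section* is then the set of $s\in\mathbb R^m$ for which $(s,1)$ lies in the cone.

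Let $\omega\in\mathbb R^m$ be a unit vector, $0\le\psi\le\pi/4$ and $\Delta:=\cos^2\theta-\sin^2\psi$. The $\theta$-cone with axis $(\omega\sin\psi,\cos\psi)$ points upward. Completing the square shows that its section is an ellipsoid with

$$\text{center }\ \frac{\sin\psi\cos\psi}{\Delta}\,\omega\qquad\text{and semi-axes }\ \frac{\sin\theta\cos\theta}{\Delta},\ \frac{\sin\theta}{\sqrt\Delta},\dots,\frac{\sin\theta}{\sqrt\Delta}.\tag{3}$$

Since $\frac12\cos2\theta\le\Delta\le\cos^2\theta$, all semi-axes are at most $\tan2\theta$. As $\psi$ runs from $0$ to $\pi/4$, the center runs from $0$ to $\omega/\cos2\theta$.

### 3.1 Smooth ordering maps

The idea is to let a large floor look out through a small window.

**Theorem 3.1.** *Let $0<\theta<\pi/4$, let $\Omega\subset\mathbb R^n$ be a convex body and let $\lambda<(\sin2\theta)^{1-n}$. There are a compact set $A\subset\Omega$ with $|A|\ge\lambda S(\Omega)$ and a $C^\infty$ field $\xi$ of unit vectors on $\mathbb R^n$ with the following property. Every element of $A$ is nondominated with respect to $\mathcal D(y):=C(\xi(y),\theta)$ and minimal with respect to $-\mathcal D$. In particular,*

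$$F_n(\theta)\ge(\sin2\theta)^{1-n}.$$

*Proof.* Fix $\varepsilon\in(0,1)$ and put $a:=\tan2\theta$ and $c:=1/\cos2\theta$. Let $B_\rho$ be the closed ball of radius $\rho$ about $0$ in $\mathbb R^m$.

*A cell.* Choose finitely many disjoint closed cubes $Q_j\subset B_c$ of diameter at most $\varepsilon a$ and total measure at least $(1-\varepsilon)|B_c|$. Let $x_j$ be their centers. By (3) there is an upward $\theta$-cone $K_j$ whose section lies in $x_j+B_a$. Define *tiles*, a *window* and a *cell* by

$$T_j:=(-Q_j)\times\{-1\},\qquad H:=B_{(1+\varepsilon)a}\times\{0\},\qquad P:=\operatorname{conv}\big(H\cup(B_c\times\{-1\})\big).$$

For $y\in T_j$, the points of height $0$ in $y+K_j$ belong to $H$. Hence the part of $y+K_j$ of height at most $0$ lies in $P$, and it meets the tiles only in $y$. Moreover,

$$\sum_j|T_j|\ge(1-\varepsilon)(1+\varepsilon)^{1-n}(\sin2\theta)^{1-n}|H|.\tag{4}$$

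*Packing.* Take a polytope $R\subset\Omega$ with $S(R)\ge(1-\varepsilon)S(\Omega)$. Call a similar copy of $P$ *admissible* if it lies in $R$ and its intersection with $\partial R$ is its window, contained in the relative interior of a facet. We claim that there are finitely many disjoint admissible copies whose windows have total area at least $(1-\varepsilon)S(R)$.

Put $\ell:=c+2a$, so that $P\subset(-\ell,\ell)^m\times[-1,0]$. Suppose finitely many copies have been chosen. Let $O$ consist of the relatively interior points of facets that lie in no window. This set is relatively open and disjoint from the chosen copies. It contains a finite union $O'$ of closed non-overlapping $m$-dimensional cubes with $|O'|\ge|O|/2$.

Subdivide these cubes, and place a copy of $P$ under each small cube by mapping $[-\ell,\ell]^m\times\{0\}$ onto it. For a fine subdivision the new copies are admissible and disjoint from each other and from the old ones. Their windows cover the fixed fraction $|H|/(2\ell)^m$ of $O'$. Repeating this step makes $|O|$ decrease geometrically, which proves the claim.

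*The ordering map.* Let $A$ be the union of the tiles of all copies. Each tile $T$ inherits a $\theta$-cone $K_T$. For $y\in T$, the set $y+K_T$ stays in the cell of $T$ until it crosses the hyperplane of the window, and afterwards it lies outside $R$. Therefore

$$(y+K_T)\cap A=\{y\}.\tag{5}$$

Choose smooth functions $\chi_T\colon\mathbb R^n\to[0,1]$ with disjoint compact supports and $\chi_T=1$ on $T$. Choose smooth curves $\zeta_T$ on the unit sphere, parametrized on $[0,1]$, from a fixed vector $\xi_0$ to the axis of $K_T$. Put $\xi:=\zeta_T\circ\chi_T$ on the support of $\chi_T$ and $\xi:=\xi_0$ elsewhere.

Both optimality statements follow from (5). By (4), $|A|\ge\lambda S(\Omega)$ if $\varepsilon$ is small enough. □

### 3.2 Interior nondominated elements of convex sets

The set in Theorem 3.1 is far from convex. For a convex body $A$ the minimal elements lie on the boundary [7, Lemma 2.11(b)]. To obtain many nondominated elements, we must give *every* point of $A$ a cone that misses them.

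We use vertical walls over a hypersurface whose neighborhood has almost full measure. Put

$$\kappa:=\tan(\pi/4-\theta),\qquad b:=\frac{\kappa^3\sqrt m}{10},\qquad\delta:=\frac{\kappa^4}{400},\qquad p:=3\exp(-\delta^2m/2).$$

**Lemma 3.2.** *Let $m$ be so large that $p\le1/2$. There are closed $2\pi\mathbb Z^m$-periodic sets $\Sigma\subset U\subset\mathbb R^m$ and upward $\theta$-cones $K(v)$, $v\in\mathbb R^m$, with the following properties.*

**(a)** *$U$ has density at least $1-p$.*

**(b)** *$\Sigma$ lies in a smooth hypersurface and has $\mathcal H^{m-1}$-measure at least $4/b$ per unit volume.*

**(c)** *If $s$ is in the section of $K(v)$, then $v+\rho s\notin\Sigma$ for $0<\rho\le b$, and $v+\rho s\notin U$ for $b/8\le\rho\le b$.*

*Proof.* Let $u(v):=\sum_{i=1}^m\cos v_i$. Its Hessian has operator norm at most $1$. Define

$$U:=\{v\mid |u(v)|\le\delta m,\ \|\nabla u(v)\|\ge0.6\sqrt m\}.$$

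For $v$ uniformly distributed on a period cube, $u(v)$ and $\|\nabla u(v)\|^2=\sum_i\sin^2v_i$ are sums of independent bounded variables with means $0$ and $m/2$. By Hoeffding's inequality [11], the complement of $U$ has density at most

$$2\exp(-\delta^2m/2)+\exp(-2\cdot0.14^2\,m)\le p.$$

This proves (a).

The mean of $1_U\|\nabla u\|$ over a period cube is at least $0.3\sqrt m$. By the coarea formula there is $\tau\in[-\delta m,\delta m]$ for which $\Sigma:=U\cap\{u=\tau\}$ has measure at least

$$\frac{0.3\sqrt m}{2\delta m}=\frac6{\kappa b}$$

per unit volume. As $\nabla u\ne0$ on $U$, this proves (b).

Let $K(v)$ be the $\theta$-cone with axis $(\omega,1)/\sqrt2$, where the unit vector $\omega$ is chosen below. By (3), its section lies in the ball of radius $\tan2\theta$ about $\omega/\cos2\theta$. So each $s$ in the section satisfies

$$\langle s,\omega\rangle\ge\kappa,\qquad\|s\|\le1/\kappa.$$

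If $\|\nabla u(v)\|<\sqrt m/2$, choose $\omega$ arbitrarily. For $0<\rho\le b$ we get

$$\|\nabla u(v+\rho s)\|<\sqrt m/2+b/\kappa\le0.6\sqrt m,$$

so $v+\rho s\notin U$.

Otherwise choose a sign with $\pm(u(v)-\tau)\ge0$ and put $\omega:=\pm\nabla u(v)/\|\nabla u(v)\|$. For $0<\rho\le b$, Taylor's formula gives

$$\pm\big(u(v+\rho s)-\tau\big)\ge\frac{\rho\kappa\sqrt m}2-\frac{\rho^2}{2\kappa^2}\ge0.45\,\rho\kappa\sqrt m>0.$$

Hence $v+\rho s\notin\Sigma$. For $\rho\ge b/8$ the lower bound exceeds $2\delta m$, and so $|u(v+\rho s)|>\delta m$. This proves (c). □

**Theorem 3.3.** *For $0<\theta<\pi/4$ there are $c>0$ and $n_0$, depending only on $\theta$, with the following property. For every $n\ge n_0$ and every convex body $A\subset\mathbb R^n$ there is an ordering map $\mathcal D$ whose values are $\theta$-cones such that*

**(a)** *one linear functional is positive on $\mathcal D(y)\setminus\{0\}$ for all $y\in\mathbb R^n$, and*

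**(b)** *the nondominated elements in the interior of $A$ have area at least $\exp(cn)\,S(A)$.*

*Proof.* Let $r$ be the inradius of $A$. By John's ellipsoid theorem, $A$ has width $w\le2nr$ in some direction, which we take to be vertical. Call the negative of the height the *depth*, and let $A_t\subset\mathbb R^m$ be the slice of $A$ at depth $t$. After a translation we may assume that $A_0$ is a largest slice. By (1),

$$|A_0|\ge\frac{\operatorname{vol}(A)}w\ge\frac{S(A)}{2n^2}.$$

All points of $A$ have depth at most $w$, and after a reflection some point has depth at least $w/2$. Convexity then gives

$$|A_t|\ge(1-2t/w)^{n-1}|A_0|\ge|A_0|/2\qquad\text{for }0\le t\le w/(4n).\tag{6}$$

Put $k^*:=\lfloor1/(2p)\rfloor$. For $0\le k\le k^*$ let $t_k:=4^{-k}w$ and $r_k:=t_k/b$, and choose $a_k\in[0,2\pi)^m$. With the sets of Lemma 3.2 define

$$\Sigma_k:=r_k(\Sigma+a_k),\qquad U_k:=r_k(U+a_k),$$

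and the *walls*

$$W_k:=\{(v,-t)\in\operatorname{int}A\mid t_k/4<t\le t_k/2,\ v\in\Sigma_k\cap U_0\cap\dots\cap U_{k-1}\}.$$

For $y=(v,-t)$ with $t_k/4<t\le t_k$ for some $k\le k^*$, set $\mathcal D(y):=K(v/r_k-a_k)$. All other points receive the upward $\theta$-cone with vertical axis. The height is then a functional as in (a).

We show that all points of the walls are nondominated. Let $y=(v,-t)\in A$. If $t\le t_{k^*}/4$, then $y+\mathcal D(y)$ lies above all walls. Otherwise $t_k/4<t\le t_k$ for some $k$. Suppose that a point $y'\ne y$ of $y+\mathcal D(y)$ lies in $W_j$. Then

$$y'=(v+r_k\rho s,\,-t+r_k\rho)$$

with $\rho>0$ and $s$ in the section of $\mathcal D(y)$. Since $y'$ has positive depth, $\rho<b$. Each of the three possible cases is contradictory.

- If $j<k$, then $W_j$ lies deeper than $y$.
- If $j=k$, then $v+r_k\rho s\in\Sigma_k$, contrary to Lemma 3.2(c).
- If $j>k$, then $y'$ has depth at most $t_k/8$, so $\rho>b/8$. But $v+r_k\rho s\in U_k$, again contrary to Lemma 3.2(c).

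Finally, choose the $a_k$ independently and uniformly. A fixed point lies in $U_0\cap\dots\cap U_{k-1}$ with probability at least $1-kp\ge1/2$. For a Borel set $B\subset\mathbb R^m$, the expected $\mathcal H^{m-1}$-measure of $\Sigma_k\cap B$ is at least $4|B|/(br_k)=4|B|/t_k$. If $4^k\ge2n$, Fubini's theorem and (6) yield

$$\mathbb E|W_k|\ge\frac12\cdot\frac4{t_k}\int_{t_k/4}^{t_k/2}|A_t|\,dt\ge\frac{|A_0|}4.$$

The walls are disjoint. So for some choice of the $a_k$ their total area is at least

$$\frac{k^*-\log_4(2n)}{8n^2}\,S(A).$$

This proves (b) with $c=\delta^2/4$ for large $n$. □

**Remark 3.4.** The map in Theorem 3.3 satisfies the hypothesis of the existence result [7, Theorem 3.8]. It is necessarily discontinuous: if the axis $\xi(y)$ is continuous, an interior point $\bar y$ is dominated by $\bar y-t\xi(\bar y)$ for small $t>0$.

A nonzero linear functional attains its minimum over $A$ only on the boundary of $\operatorname{conv}A$. In Theorems 3.1 and 3.3, all linear scalarizations together therefore reach only an exponentially small part of the area of the optimal set.

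## 4 The upper bound

The plan is to pick a random optimal element and to find a scale at which its axis can be predicted from little information. Elements with the same prediction lie on few Lipschitz graphs.

We write $h$ for differential entropy and $I$ for mutual information, with natural logarithms. Besides the chain rule and the fact that conditioning does not increase entropy, we use the following standard facts [5].

**(E1)** For every probability density $q$ we have $h(X)\le-\mathbb E\log q(X)$. In particular, $h(X)\le\frac n2\log(2\pi\mathrm e\,\mathbb E\|X\|^2/n)$.

**(E2)** For probability measures $P,Q$ and an event $\mathcal B$, the relative entropy satisfies $D(P\|Q)\ge P(\mathcal B)\log(1/Q(\mathcal B))-\log2$.

We also use Rogers' theorem [14]: there is an absolute constant $c_0$ such that, for $n\ge9$ and $R>1$, a ball of radius $R$ in $\mathbb R^n$ is covered by at most $c_0n^{5/2}R^n$ unit balls.

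Fix $0<\alpha<\theta<\pi/2$, put $\beta:=(\alpha+\theta)/2$, and define $\varphi\in(0,\pi/2)$ by $2\sin\varphi=\sin\beta-\sin\alpha$. Let $N$, $N_k$, $\xi_k$ and $M$ be as in Lemma 2.5. Put

$$J:=1\quad\text{if }\alpha\ge\pi/4,\qquad J:=c_0n^{5/2}\cot^n\alpha\quad\text{otherwise}.$$

**Lemma 4.1.** *Let $n\ge9$. For a unit vector $u$, let $N(u)$ be the union of those $N_k$ with $\langle u,\xi_k\rangle\ge\sin\alpha$. Then, for all $x\in\mathbb R^n$ and $\sigma>0$,*

$$\int_{N(u)}\gamma_\sigma(x-y)\,d\mathcal H^{n-1}(y)\le\frac J{\sigma\sin\varphi}.$$

*Proof.* The axes in question satisfy $\|\xi_k-u\sin\alpha\|\le\cos\alpha$. So they are covered by at most $J$ closed balls of radius $\sin\alpha$.

Suppose that such a ball, with center $z$, contains $\xi_k$. The cone $C(\xi_k,\beta)$ contains the ball of radius $\sin\beta$ about $\xi_k$, and hence the ball of radius $2\sin\varphi$ about $z$. Since $0<\|z\|\le2$, it contains $C(z/\|z\|,\varphi)$. By (2), $N(u)$ is thus a union of at most $J$ sets to which Lemma 2.4 applies with the angle $\varphi$. □

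**Theorem 4.2.** *For $0<\alpha<\theta<\pi/2$ there is a constant $c$, depending only on $\alpha$ and $\theta$, such that for all $n\ge2$*

$$F_n(\theta)\le\max\{1,\cot\alpha\}^n\exp\big(c\sqrt{n\log n}\big).$$

*Proof.* Implied constants depend only on $\alpha$ and $\theta$. Write $S:=S(\Omega)$. By Lemma 2.5, $|N|$ is finite, $\log M=O(n)$, and it suffices to treat large $n$. We may assume $|N|\ge S$, and that $\Omega$ contains the ball about $0$ whose radius is the inradius $r$.

Let $Y$ be uniformly distributed on $N$ with respect to area, and put $\Xi:=\xi_k$ when $Y\in N_k$. Let $G,G'$ be standard normal vectors such that $Y,G,G'$ are independent. Define

$$H(\sigma):=h(Y+\sigma G\mid\Xi).$$

All entropies below are finite, since the densities involved are bounded and have finite second moments.

*Step 1: choice of a scale.* Let $\|\cdot\|_\Omega$ be the gauge of $\Omega$, and consider the probability density

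$$q(x):=\frac{n^n}{n!\operatorname{vol}(\Omega)}\exp(-n\|x\|_\Omega).$$

For $\sigma\le r/n^2$ we have $n\|Y+\sigma G\|_\Omega\le n+\|G\|/n$. With $n!\le\mathrm e\sqrt n\,(n/\mathrm e)^n$ and (1) we obtain

$$q(Y+\sigma G)\ge\frac{\exp(-1-\|G\|/n)}{\sqrt n\,rS}.\tag{7}$$

By (E1), $H(\sigma)\le\log(rS)+O(\log n)$ for these $\sigma$.

On the other hand, Lemma 2.4 bounds the density of $Y+\sigma G$ given $\Xi=\xi_k$ by $1/(|N_k|\sigma\sin\beta)$. Hence, for every $\sigma>0$,

$$H(\sigma)\ge\sum_k\frac{|N_k|}{|N|}\log\big(|N_k|\sigma\sin\beta\big)\ge\log\frac{|N|\sigma\sin\beta}M\ge\log(\sigma S)-O(n).$$

Put $L:=\lceil\sqrt{n/\log n}\,\rceil$ and $\sigma_j:=rn^{-2-j}$. The two bounds give $H(\sigma_0)-H(\sigma_L)\le L\log n+O(n)$. So there is $j\in\{0,\dots,L-1\}$ with

$$H(\sigma_j)-H(\sigma_{j+1})\le O\big(\sqrt{n\log n}\big).\tag{8}$$

Fix this $j$ and set

$$\sigma:=\sigma_{j+1},\qquad t:=\sigma\sqrt{n^2-1},\qquad X:=Y+\sigma G,\qquad W:=X+tG'.$$

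Then $W-Y$ is normal with covariance $\sigma_j^2I$ and independent of $Y$.

*Step 2: the distance function predicts the axis.* Let $f$ be the distance from $N$. It is $1$-Lipschitz, and $\|\nabla f\|=1$ almost everywhere because $N$ is a compact null set. Let $g$ be a Borel field of unit vectors that equals $\nabla f$ almost everywhere.

By (2), $f(Y+t\Xi)\ge t\sin\beta$, while $f(Y)=0$. Each $X+s\Xi$ has a density, so Fubini's theorem gives

$$\int_0^t\mathbb E\langle g(X+s\Xi),\Xi\rangle\,ds=\mathbb E\big[f(X+t\Xi)-f(X)\big]\ge t\sin\beta-2\sigma\sqrt n.$$

Hence there is $s\in[0,t]$ for which $Z:=X+s\Xi$ satisfies $\mathbb E\langle g(Z),\Xi\rangle\ge\sin\beta-O(n^{-1/2})$. As $\langle g(Z),\Xi\rangle\le1$, it follows that

$$\mathbb P\big(\langle g(Z),\Xi\rangle\ge\sin\alpha\big)\ge2\sin\varphi-O(n^{-1/2}).\tag{9}$$

*Step 3: the prediction uses little information.* We have $Z-W=s\Xi-tG'$ and $\mathbb E\|Z-W\|^2\le(n+1)t^2$. By (E1),

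$$h(Z\mid W)\le h(Z-W)\le\tfrac n2\log(2\pi\mathrm e\,t^2)+\tfrac12.$$

By the chain rule,

$$\begin{aligned}h(Z\mid W,\Xi)&=h(X\mid W,\Xi)\\&=h(X\mid\Xi)+h(W\mid X,\Xi)-h(W\mid\Xi)\\&=H(\sigma_{j+1})+\tfrac n2\log(2\pi\mathrm e\,t^2)-H(\sigma_j).\end{aligned}$$

Subtracting and using (8), we get

$$I(\Xi;Z\mid W)=O\big(\sqrt{n\log n}\big).\tag{10}$$

*Step 4: comparison of two laws.* Let $P$ be the law of $(\Xi,Z,W)$. Let $Q$ be the law with the same marginals for $(\Xi,W)$ and $(Z,W)$ under which $\Xi$ and $Z$ are conditionally independent given $W$. Then $D(P\|Q)=I(\Xi;Z\mid W)$.

Let $p_W$ be the density of $W$, put $p_0:=1/(\mathrm e^2nrS)$, and consider the event

$$\mathcal B:=\{\langle g(Z),\Xi\rangle\ge\sin\alpha,\ \ p_W(W)\ge p_0\}.$$

Since $q$ integrates to $1$, the event $p_W(W)<n^{-1/2}q(W)$ has probability at most $n^{-1/2}$. By Markov's inequality, a standard normal vector has norm greater than $n$ with probability at most $n^{-1/2}$. Applying (7) at the scale $\sigma_j$, we find that $p_W(W)\ge p_0$ with probability at least $1-2n^{-1/2}$. Together with (9), this gives

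$$P(\mathcal B)\ge\sin\varphi\qquad\text{for large }n.$$

Given $W=w$, the point $Y$ has density $\gamma_{\sigma_j}(w-y)/(|N|p_W(w))$ with respect to area on $N$. By Lemma 4.1, every unit vector $u$ satisfies

$$\mathbb P\big(\langle u,\Xi\rangle\ge\sin\alpha\mid W=w\big)\le\frac J{|N|\,p_W(w)\,\sigma_j\sin\varphi}.$$

Under $Q$ we may condition on $Z$ as well and use this with $u=g(Z)$. Since $r/\sigma_j\le n^{L+1}$,

$$Q(\mathcal B)\le\frac J{|N|\,p_0\,\sigma_j\sin\varphi}\le\frac{\mathrm e^2Jn^{L+2}}{\sin\varphi}\cdot\frac S{|N|}.$$

By (E2) and (10), $\log(1/Q(\mathcal B))=O(\sqrt{n\log n})$. Also $L\log n=O(\sqrt{n\log n})$. Therefore

$$|N|\le J\exp\big(O(\sqrt{n\log n})\big)\,S,$$

which is the assertion. □

**Corollary 4.3.** *Let $0<\theta<\pi/2$ be fixed.*

**(a)** *If $\theta<\pi/4$, then*
$$\frac1{\sin2\theta}\le\liminf_{n\to\infty}F_n(\theta)^{1/n}\le\limsup_{n\to\infty}F_n(\theta)^{1/n}\le\cot\theta.$$

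**(b)** *If $\theta\ge\pi/4$, then $F_n(\theta)^{1/n}\to1$. If $\theta>\pi/4$, then $F_n(\theta)\le\exp(O(\sqrt{n\log n}))$.*

**(c)** *The supremum in Definition 2.3, restricted to nondominated elements of convex bodies $A=\Omega$, also grows exponentially in $n$ if and only if $\theta<\pi/4$.*

*Proof.* The upper bounds follow from Theorem 4.2 by letting $\alpha$ increase to $\theta$, or by taking $\alpha=\pi/4$ when $\theta>\pi/4$. The lower bounds are Theorem 3.1, the inequality $F_n(\theta)\ge1$, and Theorem 3.3. □

## 5 Outlook

The threshold angle is determined, but the growth on either side of it is not known exactly. For $\theta<\pi/4$ the two rates in Corollary 4.3(a) differ by the factor $2\cos^2\theta<2$, and we have not shown that the limit exists. For $\theta>\pi/4$ we do not know whether $F_n(\theta)$ is polynomial in $n$, or even bounded. It would also be of interest to find the threshold for Bishop–Phelps cones of other norms, where self-duality no longer suggests a candidate.
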